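# Sharp Growth Rates for Unbounded Tradeoffs in Multiple Criteria and Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a continuum of scenarios, an expected-value maximizer can have unbounded tradeoffs in every scenario. We ask whether another decision can do better. Call a solution ω-proper in a scenario if the gain that any competitor achieves there is at most a constant times ω(λ), where λ bounds the competitor's worst loss and ω is a modulus. Consider continuous problems with compact scenario sets, compact finite-dimensional decision sets, and outcomes that are Lipschitz in the decision uniformly over scenarios. We prove that all such problems, under all distributions, have an efficient solution that is ω-proper in almost every scenario if and only if $\int_0^1 d\lambda/\omega(\lambda)<\infty$. The constant may depend on the scenario, and no convexity is needed. If the integral diverges, there is a $C^\infty$ problem with one decision variable in which every decision fails in almost every scenario. If the bound is required in every scenario, the optimal modulus for $n$ decision variables is $\lambda^{1/(n+1)}$.

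*Key words:* proper efficiency; tradeoffs; infinitely many criteria; stochastic optimization; Osgood condition; sample average approximation

*MSC subject classification:* Primary: 90C29; secondary: 90C15

## 1. Introduction

Proper efficiency in the sense of Geoffrion [12] excludes decisions at which a gain in one criterion can be bought with an arbitrarily small multiple of loss in the others. For finitely many criteria, every maximizer of a positively weighted sum has this property, so compact problems always have properly efficient solutions. In stochastic optimization the criteria are scenarios and the weighted sum is an expected value. Engau [10] treats countably many criteria by letting the tradeoff bound depend on the criterion. For a continuum, Winkler [16] observes that positive weights no longer guarantee bounded tradeoffs. Engau [11] then introduces proper efficiency almost everywhere and shows that expected-value maximizers satisfy it when the density is bounded away from zero.

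Related work addresses either density or size. The Arrow–Barankin–Blackwell theorem [2] and its extensions approximate efficient points of convex sets by weighted-sum solutions. Stronger conclusions, such as those for super efficiency [7], typically require an ordering cone with a bounded base. The nonnegative cone of $\mathcal C[0,1]$ has none, and Daniilidis, De Bernardi and Miglierina [9] show what can fail without one. Strict efficiency [3, 9] says that gains vanish together with losses, but gives no rate. For finitely many criteria, Shukla et al. [15] study preset tradeoff bounds, and Pourkarimi and Karimi [14] measure the growth of unbounded tradeoffs at a given efficient solution.

### 1.1. Motivation and Scope

In the definition of [11], the small set of exceptional scenarios may depend on the competing decision. A decision maker who fixes a scenario and compares against all competitors may still find an unbounded tradeoff, whichever scenario is fixed (Example 1). This suggests changing the decision rather than the definition:

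*Does some decision have bounded tradeoffs against all competitors outside one null set? If not, what is the slowest growth of tradeoffs that can always be achieved?*

To our knowledge, the results cited above and their successors give no such guaranteed rate for a continuum of criteria.

### 1.2. Main Contributions and Outline

For the Lipschitz problems defined in Section 2, with $n$ decision variables, we determine exactly which moduli can be guaranteed.

| Bound required in | A modulus $\omega$ can always be attained if and only if | Theorems |
|---|---|---|
| every scenario | $\liminf_{\lambda\downarrow0}\omega(\lambda)\,\lambda^{-1/(n+1)}>0$ | 1 and 2 |
| almost every scenario | $\int_0^1 d\lambda/\omega(\lambda)<\infty$ | 3 and 4 |

The second criterion is our main result. It is the negation of Osgood's uniqueness condition for differential equations, and it does not involve $n$. A gain-to-loss ratio of order $\log(1/\lambda)(\log\log(1/\lambda))^{1+\theta}$ can be guaranteed almost everywhere if $\theta>0$, but not if $\theta=0$. Discarding one null set therefore reduces the unavoidable growth from polynomial to essentially logarithmic.

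Section 2 gives the definitions. Sections 3 and 4 prove the two criteria, and Section 5 discusses their implications.

## 2. Proper Efficiency with Respect to a Modulus

Let $T$ be a compact metric space of scenarios and let $Y\subseteq\mathcal C(T)$ be a nonempty set of outcomes that is compact in the supremum norm. We maximize in the pointwise order. Every $y\in Y$ lies below an efficient outcome: maximize the integral with respect to a measure of full support over $\{y'\in Y: y'\ge y\}$.

A *Lipschitz problem in $n$ variables* has $Y=\{f(x,\cdot):x\in X\}$, where $X\subseteq\mathbb R^n$ is compact and $f$ is continuous on $X\times T$ and Lipschitz in $x$ uniformly in $t$.

The *loss* of $h\in\mathcal C(T)$ is
$$L(h)=\max\{0,\ \max_{t\in T}(-h(t))\}.$$
It is subadditive and nonincreasing in $h$. The largest gain over $\bar y$ in scenario $t$ at loss level $\lambda$ is
$$G_{\bar y}(t,\lambda)=\max\{y(t)-\bar y(t): y\in Y,\ L(y-\bar y)\le\lambda\}.$$
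A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(0+)=0$ and $\phi(\lambda)=\omega(\lambda)/\lambda$ is nonincreasing.

**Definition 1.** An outcome $\bar y\in Y$ is *$\omega$-proper at $t$* if there is $C(t)<\infty$ such that $G_{\bar y}(t,\lambda)\le C(t)\,\omega(\lambda)$ for all $\lambda>0$.

Because $Y$ is bounded, only small $\lambda$ matter. For $\omega(\lambda)=\lambda$, this says that the tradeoffs in scenario $t$ are bounded. An efficient outcome is properly efficient in the sense of [16] exactly when this holds with $C(t)$ independent of $t$.

**Example 1.** Let $T=[0,1]$ carry the uniform distribution, let $X=[0,1]^2$, and let
$$f((r,c),t)=\max\{r-|t-c|,0\}-2r^2 .$$
The expected value is at most $-r^2$, so $\bar y=0$ is the only expected-value optimal outcome. It is properly efficient almost everywhere by [11, Theorem 4]. However, the decision $(r,t)$ gains $r-2r^2$ in scenario $t$ and loses at most $2r^2$. Hence
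$$G_{\bar y}(t,\lambda)\ge\sqrt{\lambda/2}-\lambda\qquad\text{for every } t\in T \text{ and } \lambda\le2. \qquad\diamond$$

## 3. Tradeoffs in Every Scenario

### 3.1. Existence Using Random Benchmarks

We average over decisions instead of scenarios, and maximize the expected best-case advantage over a random benchmark.

**Theorem 1.** *Consider a Lipschitz problem in $n$ variables. For every $y^0\in Y$ and $\eta>0$ there are an efficient $\bar y\ge y^0-\eta$ and a constant $C$ such that $G_{\bar y}(t,\lambda)\le C\lambda^{1/(n+1)}$ for all $t\in T$ and $\lambda>0$.*

*Proof.* Let $\Lambda>0$ be a Lipschitz constant. Extend $f$ to $\mathbb R^n\times T$ by $f(z,t)=\min_{x\in X}\{f(x,t)+\Lambda|z-x|\}$, which preserves $\Lambda$. Let $\nu$ be the uniform distribution on the unit neighborhood of $X$, and put
$$V(y)=\int\max_{t\in T}\{y(t)-f(z,t)\}\,\nu(dz).$$
Let $\bar y=f(\bar x,\cdot)$ maximize $V(y)-\kappa L(y-y^0)$ over $Y$, where $\kappa=(1+\operatorname{diam}Y)/\eta$. This objective is nondecreasing in $y$, so we may take $\bar y$ efficient. Comparison with $y^0$ gives $L(\bar y-y^0)\le\eta$.

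Suppose that $y\in Y$ has $L(y-\bar y)\le\lambda$ and $g=\max_t(y-\bar y)(t)>0$. Passing from $\bar y$ to $y$ lowers the integrand by at most $\lambda$ for every $z$. It raises the integrand by at least $g/2$ when $|z-\bar x|\le g/(4\Lambda)$. Since $g\le\operatorname{diam}Y$, these $z$ have measure at least $cg^n$ for a constant $c>0$. Optimality of $\bar y$ gives $cg^{n+1}/2\le(1+\kappa)\lambda$. $\square$

### 3.2. Sharpness Using Nested Cycles

Both of our lower bounds use a finite problem in which every decision has many poor scenarios.

**Lemma 1.** *Let $m\ge1$ and $R\ge4m$ be integers. There is a nonempty set $W\subseteq[0,1]^{\mathbb Z_R}$ with $|W|\le R4^m$ such that every $w\in W$ has a set $S(w)$ of at least $m$ coordinates with the following property. For each $j\in S(w)$, some $w'\in W$ satisfies $w'(j)\ge w(j)+1/4$ and $w'\ge w-1/R$.*

*Proof.* A state is a pair $(c,A)$, where $c\in\mathbb Z_R$ and $A$ is a subset of the window $\{c,\dots,c+2m-1\}$. Its vector is
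$$w(k)=\frac{[k-c]+R\,\mathbf 1_A(k)}{2R},$$
where $[\cdot]$ is the residue in $\{0,\dots,R-1\}$. A move selects an element $j\notin A$ of the window and leads to the state
$$\bigl(c+2,\ (A\cup\{j\})\setminus\{c,c+1\}\bigr).$$
Each numerator changes by $-2$ or by $R-2$, and the numerator at $j$ changes by $R-2\ge R/2$.

Let $W$ consist of the vectors of all states reachable from $(0,\emptyset)$. An inserted element leaves the window within $m$ moves, so $|A|\le m$ in these states. Thus at least $m$ choices of $j$ are always available. $\square$

We now nest infinitely many of these problems. For $i\ge1$, take $(m_i,R_i,W_i)$ as in Lemma 1, integers $k_i$ with $k_i^n\ge|W_i|$, and summable amplitudes $a_i>0$. Put
$$r_0=1,\qquad r_i=\frac{r_{i-1}}{2k_i},\qquad K_1=1,\qquad K_{i+1}=4R_iK_i.$$

**Lemma 2.** *There is a continuous function $f=\sum_i f_i$ on $[0,1]^n\times[0,1]$, with $f_i$ smooth and*
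$$|\partial_x^\beta\partial_t^l f_i|\le C_{\beta,l}\,a_i\,r_i^{-|\beta|}K_{i+1}^{\,l},\tag{1}$$
*such that every outcome $\bar y=f(x,\cdot)$ satisfies one of the following.*

*(a) Another outcome is strictly larger in every scenario.*

*(b) There are closed sets $B_i\subseteq[0,1]$, independent under Lebesgue measure and of measure at least $m_i/(2R_i)$, such that $G_{\bar y}(t,a_i/R_i)\ge a_i/4$ for all $t\in B_i$.*

*Proof.* Start from $[0,1]^n$ at level $0$. Divide each cube of level $i-1$ into $k_i^n$ equal cells, and take the concentric closed cubes of side $r_i$ as its children. Label the children $Q$ of each parent by elements $w(Q)\in W_i$, using every label. Let $\chi_Q$ be a rescaled copy of a fixed smooth function with values in $[0,1]$ that equals $1$ on $Q$ and is supported in the interior of its cell.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$. Writing $\{\cdot\}$ for the fractional part, define
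$$g_{i,w}(t)=1+\sum_{j=0}^{R_i-1}w(j)\,\zeta\bigl(R_i\{K_it\}-j\bigr),\qquad f_i(x,t)=a_i\sum_{Q\text{ of level }i}\chi_Q(x)\,g_{i,w(Q)}(t).$$
The terms in each sum have disjoint supports, which gives (1). Let $Z$ be the set of points that lie in a cube of every level.

Suppose that $x\notin Z$, and let $i$ be the first level at which $x$ lies in no cube. Then $f_l(x,\cdot)=0$ for $l>i$. Choose a child $Q$ whose cell contains $x$, and a point $x'\in Z\cap Q$. Passing from $x$ to $x'$ leaves the levels below $i$ unchanged, does not decrease $f_i$, and strictly increases all later levels. This is (a).

Suppose that $x\in Z$ has labels $w_1,w_2,\dots$, and put
$$B_i=\{t: R_i\{K_it\}-j\in[1/4,3/4]\text{ for some }j\in S(w_i)\}.$$
Up to a null set, $B_i$ depends only on the $i$th digit of $t$ in the mixed radix expansion with bases $4R_1,4R_2,\dots$. Hence these sets are independent, and they have the stated measure. For $t\in B_i$, take the corresponding $w_i'$ from Lemma 1, and a point of $Z$ whose labels differ from those of $x$ only by this replacement. It gains at least $a_i/4$ at $t$ and loses at most $a_i/R_i$. $\square$

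In case (a), $\bar y$ is $\omega$-proper at no scenario, whatever the modulus. It therefore suffices to consider case (b) below.

**Theorem 2.** *Let $\omega$ be a modulus with $\liminf_{\lambda\downarrow0}\omega(\lambda)\lambda^{-1/(n+1)}=0$. There is a Lipschitz problem with $X=[0,1]^n$ and $T=[0,1]$ in which every outcome fails to be $\omega$-proper at some scenario.*

*Proof.* Given $r_{i-1}$, choose $\rho_i\in(0,1/4]$ such that $\omega(\rho_i^{n+1})\le a_i/i$, where $a_i=2^{-i}r_{i-1}\rho_i$. Set $m_i=1$, $R_i=\lceil\rho_i^{-n}\rceil$ and $k_i=\lceil8/\rho_i\rceil$. Then $k_i^n\ge4R_i$ and $a_i/r_i\le18\cdot2^{-i}$, so the problem of Lemma 2 is Lipschitz.

The closed sets $B_i$ have finite intersections of positive measure, and hence a common point $t$. Since $a_i/R_i\le\rho_i^{n+1}$, we obtain $G_{\bar y}(t,\rho_i^{n+1})\ge(i/4)\,\omega(\rho_i^{n+1})$ for all $i$. $\square$

## 4. Tradeoffs in Almost Every Scenario

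### 4.1. Existence Using Successive Samples

Say that $Y$ has *finite box dimension* if, for some $n$ and all $r\in(0,1]$, it is covered by at most $(2/r)^n$ balls of radius $r$ centered in $Y$. This includes all Lipschitz problems, and also those that are only Hölder continuous in the decision, uniformly in $t$.

**Theorem 3.** *Let $Y$ have finite box dimension, let $P$ be a Borel probability measure on $T$, and let $\omega$ be a modulus with $\int_0^1d\lambda/\omega(\lambda)<\infty$. For every $y^0\in Y$ and $\eta>0$ there is an efficient $\bar y\ge y^0-\eta$ that is $\omega$-proper at $P$-almost every $t$.*

The idea is as follows. A maximizer of an average over $J$ sampled scenarios has tradeoffs of order $J$ in those scenarios. At resolution $\epsilon$ it is described by $O(\log(1/\epsilon))$ bits, so the bound extends outside a set of probability $O(\log(1/\epsilon)/J)$. This is the counting argument of Occam's razor [5] and of sample approximation for chance constraints [13].

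The difficulty is to serve all resolutions with one solution, without further loss. We exchange each sample for a larger one through a bounded perturbation of the objective, in the spirit of the Borwein–Preiss principle [6]. Every exchange alters the scenario weights. An extra scalar variable makes these alterations behave like martingale increments, and a pathwise inequality of the kind introduced in [1, 4] then keeps the weights away from zero.

*Proof.* By scaling we may assume $\operatorname{diam}Y\le1$. We write $Pg=\int g\,dP$.

**Step 1: Parameters.** For $i\ge2$ put
$$\epsilon_i=2^{-9^i},\qquad J_i=\lceil\min\{\phi(\epsilon_{i-1}),18^i\}\rceil,\qquad \alpha_i=9^i/J_{i-1},$$
where the formulas for $\epsilon_i$ and $J_i$ also apply to smaller indices as needed. Then $\epsilon_i=\epsilon_{i-1}^9$, the $J_i$ are nondecreasing, and $\alpha_i\ge2^{-i}$. The integral of $1/\omega$ over $[\epsilon_i,\epsilon_{i-1}]$ is at least $8\cdot9^{i-1}\ln2/\phi(\epsilon_i)$. Therefore
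$$\sum_i\alpha_i<\infty.\tag{2}$$

Fix an odd $C^2$ function $\psi$ with $0\le\psi'\le1$, $\psi(s)=s$ for $|s|\le1/2$, and $\psi(s)=1$ for $s\ge2$. Put $u=\psi-\psi^2/4$. Since $u'=\psi'(1-\psi/2)$, we have
$$\begin{gathered}0\le u'\le1-\psi/2\le3/2,\qquad 1-\psi'+u'\ge1/2,\\ 0\le1-\psi'\le4\psi^2,\qquad |u'-1+\psi/2|\le6\psi^2.\end{gathered}\tag{3}$$

Constants $C$ depend only on $n$ and $\psi$. Let $\kappa=\max\{1,2/\eta\}$. The construction starts at an index $i_0$ that is sufficiently large in terms of $n,\psi,\omega,\eta$. Specifically, for $i\ge i_0$ we require $\alpha_i\le1$, together with finitely many inequalities saying that a positive power of $\epsilon_i$ is smaller than a quantity decaying at most exponentially in $i$.

**Step 2: Histories and the sample.** Let $Y_i\subseteq Y$ be an $\epsilon_i^{11}$-net with $\log|Y_i|\le C9^i$, and let $\Gamma_i=\epsilon_i^{11}\mathbb Z\cap[-3^i,3^i]$. A *history up to $i$* consists of $y_{i_0}\in Y_{i_0}$ and pairs $(y_l,b_l)\in Y_l\times\Gamma_l$ for $i_0<l\le i$. There are at most $e^{C9^i}$ histories.

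A history determines continuous functions on $T$. Start with $q_{i_0}=1$ and $M_{i_0}=d_{i_0}=0$, and set
$$s_i=\frac{q_{i-1}(y_i-y_{i-1})}{\epsilon_i}-b_id_{i-1},\qquad \tau_i=\psi(s_i),\qquad p_i=u'(s_i)+\epsilon_i^2,$$
$$q_i=\min\{1,q_{i-1}p_i\},\qquad c_i=q_{i-1}p_i-q_i,\qquad M_i=M_{i-1}+\tau_i.$$
With $\gamma(D)=\sqrt{1+D^2}$, put
$$D_i^+=M_i-\min_{i_0\le l\le i}M_l,\qquad D_i^-=\max_{i_0\le l\le i}M_l-M_i,\qquad d_i=\gamma'(D_i^+)-\gamma'(D_i^-).$$
Thus $0<q_i\le1$, $0\le c_i\le1$ and $|d_i|\le1$. We have $D_i^\pm=\max\{0,D_{i-1}^\pm\pm\tau_i\}$ and $0\le\gamma''\le1$, so $|d_i-d_{i-1}|\le2|\tau_i|$. Taylor's formula also gives
$$\gamma(D_i^\pm)\le\gamma(D_{i-1}^\pm)\pm\gamma'(D_{i-1}^\pm)\tau_i+\tau_i^2/2 .$$
Consequently the range $\Omega_N=D_N^++D_N^-$ of $M_{i_0},\dots,M_N$ satisfies
$$\Omega_N\le2+\sum_{i=i_0+1}^N(d_{i-1}\tau_i+\tau_i^2).\tag{4}$$

For integers $1\le K\le i$, let $E_{i,K}$ be the open set of those $t$ for which some $y\in Y$ satisfies
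$$\min\bigl\{q_{i-1}(t)\,(y-y_i)(t),\ \epsilon_{i-1}^8/2\bigr\}>KJ_i\bigl(L(y-y_i)+\epsilon_i^{10}\bigr).\tag{5}$$

Draw $t_1,t_2,\dots$ independently from $P$, and let $P_i$ be the empirical measure of the first $J_i$ points. For $|g|\le2$, Bernstein's inequality [8, Chapter 2] gives
$$|P_kg-Pg|\le\sqrt{2xPg^2/J_k}+\frac{4x}{3J_k}\le\frac{Pg^2}{20}+\frac{12x}{J_k}$$
with probability at least $1-2e^{-x}$. Taking $x=C9^i$ and a union bound, we can fix one sample such that
$$|P_kg-Pg|\le\tfrac1{20}Pg^2+C\alpha_i\qquad(k=i-1,\,i)\tag{6}$$
for all $i>i_0$, all histories up to $i$, and each $g$ among
$$\tau_i,\quad \tau_i^2,\quad \tau_id_{i-1},\quad d_i-d_{i-1},\quad c_i,\quad \mathbf 1_{E_{i,K}}\ \ (K\le i).$$
The rest of the proof is deterministic.

**Step 3: Choice of a history.** We choose the history inductively so that
$$P_i\min\{q_i(y-y_i),\epsilon_i^8\}\le\kappa_iL(y-y_i)+\epsilon_i^{10}\qquad\text{for all }y\in Y.\tag{7}$$
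Here $\kappa_{i_0}=\kappa$ and
$$\kappa_i=\kappa_{i-1}+\alpha_i+P_{i-1}[1-\psi'(s_i)]+P_ic_i.\tag{8}$$
For now we use only the bounds $1\le\kappa_i\le\kappa+3i$.

To begin, maximize $P_{i_0}y-\kappa L(y-y^0)$ over $Y$, and round a maximizer to $y_{i_0}\in Y_{i_0}$. Subadditivity of $L$ gives (7), and comparison with $y^0$ gives
$$L(y_{i_0}-y^0)\le\eta/2+\epsilon_{i_0}^{11}.\tag{9}$$

Suppose that (7) holds at $i-1$. Abbreviate $\epsilon=\epsilon_i$, $\alpha=\alpha_i$ and $\delta=\epsilon_{i-1}^8$, so that $\delta/\epsilon=1/\epsilon_{i-1}$. For $(y,b)\in Y\times\mathbb R$ put
$$h=q_{i-1}(y-y_{i-1}),\qquad s=h/\epsilon-bd_{i-1},$$
$$F(h)=\min\{h,\delta\}-\epsilon\psi(s),\qquad H(h)=\epsilon u(s)+\epsilon^2h,$$
where the dependence of $F$ and $H$ on $b$ and $t$ is suppressed. Define
$$U(y,b)=P_{i-1}F(h)+P_iH(h)-(\kappa_{i-1}+\alpha)L(y-y_{i-1})-\epsilon\alpha|b|.$$
We have $U(y_{i-1},0)=0$. By (7) at $i-1$ and $|h|\le1$,
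$$\frac{U(y,b)}{\epsilon}\le(P_i-P_{i-1})\psi(s)-\frac14P_i\psi(s)^2-\alpha\Bigl(\frac{L(y-y_{i-1})}{\epsilon}+|b|\Bigr)+\epsilon_{i-1}+\epsilon.\tag{10}$$
Hence $U$ has a maximizer $(y^*,b^*)$, and $|b^*|\le3/\alpha\le3\cdot2^i$. Round it to $(y_i,b_i)\in Y_i\times\Gamma_i$, with error at most $\epsilon^{11}$ in each component. Since $U$ is Lipschitz with constant $\kappa_{i-1}+C$,
$$U(y_i,b_i)\ge\max U-\epsilon^{10}/2\ge-\epsilon^{10}/2.\tag{11}$$

We record three consequences. First, (10) and (11) give
$$L(y_i-y_{i-1})\le3\cdot2^i\epsilon_i.\tag{12}$$

Second, they give $\frac14P_i\tau_i^2\le(P_i-P_{i-1})\tau_i+\alpha$. By (6), this implies $\frac{19}{80}P\tau_i^2\le\frac1{10}P\tau_i^2+C\alpha$. Using (6) again,
$$P\tau_i^2+P_{i-1}\tau_i^2+P_i\tau_i^2\le C\alpha_i.\tag{13}$$

Third, optimality in $b$ gives $|P_{i-1}[\psi'(s)d_{i-1}]-P_i[u'(s)d_{i-1}]|\le\alpha$ at $(y^*,b^*)$. Rounding changes $s$ by at most $2\epsilon^{10}$, so the same holds for $s_i$ with $2\alpha$ in place of $\alpha$. Substituting (3) and using (13) and (6), we obtain
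$$P(\tau_id_{i-1})\le2(P_i-P_{i-1})d_{i-1}+C\alpha_i.\tag{14}$$

**Step 4: Completion of the induction.** Fix $b=b_i$. If $h\ge\delta/2$, then $s\ge1/(2\epsilon_{i-1})-3^i\ge2$, so $\psi(s)$ is constant there. Thus, as functions of $h$ and except at the kink $h=\delta$,
$$0\le F'\le1-\psi'(s),\qquad \epsilon^2\le H'\le2,\qquad F'+H'\ge\tfrac12\ \text{ for }h<\delta.\tag{15}$$

Let $h_i=q_{i-1}(y_i-y_{i-1})$. For $y\in Y$ write $e=y-y_i$, $\lambda=L(e)$ and $\xi=q_{i-1}e\ge-\lambda$, so that $h=h_i+\xi$. If $\lambda\ge\epsilon^8$, then (7) holds because $\kappa_i\ge1$. Suppose that $\lambda<\epsilon^8$. By (15),
$$F(h_i+\xi)-F(h_i)\ge-(1-\psi'(s_i))\lambda-C\epsilon^{15}.$$
Next, $H'(h_i)=p_i\ge\epsilon^2$ and $|H''|\le C/\epsilon$. Put $\xi'=\min\{\xi,\epsilon^8/p_i\}$, so that $|\xi'|\le\epsilon^6$. Monotonicity, Taylor's formula and $p_iq_{i-1}=q_i+c_i$ give
$$H(h_i+\xi)-H(h_i)\ge p_i\xi'-C\epsilon^{11}\ge\min\{q_ie,\epsilon^8\}-c_i\lambda-C\epsilon^{11}.$$
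The loss penalty in $U$ increases by at most $(\kappa_{i-1}+\alpha)\lambda$, while $U(y,b_i)-U(y_i,b_i)\le\epsilon^{10}/2$ by (11). Combining these estimates proves (7) with the constant (8).

**Step 5: Control of the weights.** Put $\Delta_i=P_i-P$. Summation by parts gives
$$\sum_{i=i_0+1}^N(P_i-P_{i-1})d_{i-1}=\Delta_Nd_N-\sum_{i=i_0+1}^N\Delta_i(d_i-d_{i-1}).$$
The first term on the right is at most $2$. By (6) and (13), the $i$th summand on the right is at most $C\alpha_i$ in absolute value. Hence (2), (4), (13) and (14) show that $\Omega=\sup_N\Omega_N$ satisfies
$$P\Omega<\infty,\qquad P\sum_i\tau_i^2<\infty.\tag{16}$$

By construction,
$$\log q_i=\log q_{i-1}+\log p_i-\log(1+c_i),$$
and (3) gives $\log p_i\le p_i-1\le-\tau_i/2+\epsilon_i^2$. At a scenario where $c_N>0$ we have $q_N=1$, and therefore
$$\sum_{i\le N}\log(1+c_i)=\sum_{i\le N}\log p_i\le\Omega/2+1.$$
Since $c_i\le2\log(1+c_i)$, it follows that $\sum_ic_i\le\Omega+2$ everywhere. By (6) and (16), $\sum_iP_ic_i<\infty$. Together with (3), (8) and (13), this proves
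$$\bar\kappa=\sup_i\kappa_i<\infty.\tag{17}$$

Now fix a scenario at which $\Omega$ and $\sum_i\tau_i^2$ are finite. For all but finitely many $i$ we have $|\tau_i|<1/2$. Then $\psi'(s_i)=1$ and $\log p_i\ge-\tau_i/2-\tau_i^2$. All $p_i$ are positive, so the negative parts of $\log p_i+\tau_i/2$ have a finite sum $\Sigma$. Given $N$, let $k\le N$ be the last index with $q_k=1$. Then
$$\log q_N=\sum_{k<i\le N}\log p_i\ge-\Omega/2-\Sigma .$$
Consequently,
$$q_*(t)=\inf_iq_i(t)>0\qquad\text{for $P$-almost every }t.\tag{18}$$

**Step 6: The exceptional sets.** Return to stage $i$, and let $j\le J_{i-1}$. Apply (7) at $i-1$ to $y=y_i$ and isolate the $j$th summand. By (12),
$$\min\{h_i(t_j),\delta\}\le J_{i-1}\bigl((\kappa_{i-1}+1)\,3\cdot2^i\epsilon+\epsilon_{i-1}^{10}\bigr)<\delta/2.$$
Thus $h_i(t_j)<\delta/2$.

Take $y\in Y$ with $\xi(t_j)>0$, in the notation of Step 4. The index $j$ occurs in both $P_{i-1}$ and $P_i$, each time with weight at least $1/J_i$. By (15), its contribution to $U(y,b_i)-U(y_i,b_i)$ is at least $\min\{\xi(t_j),\delta/2\}/(2J_i)$. All other terms together contribute at least $-(4+\bar\kappa)\lambda$.

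Fix an integer $K\ge8+2\bar\kappa$. Then (11) shows that (5) fails at $t_j$ for every $y\in Y$. For $i\ge K$ we therefore have $P_{i-1}(E_{i,K})=0$, and (6) gives $P(E_{i,K})\le C\alpha_i$. By (2) and the Borel–Cantelli lemma, almost every $t$ belongs to only finitely many of the sets $E_{i,K}$.

**Step 7: The solution.** Choose an efficient $\bar y$ above a cluster point of $(y_i)$, and put $\sigma_i=\epsilon_i^{17/2}$. By (12),
$$L(\bar y-y_i)\le\sum_{l>i}3\cdot2^l\epsilon_l\le\sigma_i .$$
Together with (9), this gives $\bar y\ge y^0-\eta$.

Fix $t$ with $q_*(t)>0$ that belongs to only finitely many $E_{i,K}$. For small $\lambda>0$, choose $i$ with $\sigma_i\le\lambda<\sigma_{i-1}$. If $L(y-\bar y)\le\lambda$, then
$$L(y-y_i)\le2\lambda,\qquad (y-y_i)(t)\ge(y-\bar y)(t)-\lambda .$$
The right side of (5) is at most $3KJ_i\lambda$, which is less than $\epsilon_{i-1}^8/2$ for large $i$. Since (5) fails at $t$, we obtain
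$$G_{\bar y}(t,\lambda)\le\lambda+3KJ_i\lambda/q_*(t).$$
Finally, $J_i\le1+\phi(\epsilon_{i-1})\le1+\phi(\lambda)$, and $\lambda\le\omega(\lambda)/\omega(1)$ for $\lambda\le1$. Hence $\bar y$ is $\omega$-proper at $t$. $\square$

The freedom in $y^0$ gives a density theorem that requires neither convexity nor a bounded base.

**Corollary 1.** *Under the assumptions of Theorem 3, the efficient outcomes that are $\omega$-proper almost everywhere are uniformly dense in the efficient set. Their expected values come arbitrarily close to the maximum.*

*Proof.* Let $y^0$ be efficient and let $\eta\to0$. Every cluster point of the resulting outcomes lies above $y^0$ and hence equals it. For the second claim, take $y^0$ to be an expected-value maximizer. $\square$

By Example 1, the maximal expected value itself need not be attained by such an outcome.

### 4.2. Sharpness for Smooth Problems

**Theorem 4.** *Let $\omega$ be a modulus with $\int_0^1d\lambda/\omega(\lambda)=\infty$. There is $f\in C^\infty([0,1]^2)$ such that, for every decision $x\in[0,1]$, the set of scenarios at which $f(x,\cdot)$ is $\omega$-proper has Lebesgue measure zero.*

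*Proof.* Put $a_i=2^{-2^i}$ and $\lambda_i=a_i^2$. The integral of $1/\omega$ over $[\lambda_{i+1},\lambda_i]$ is at most $2^{i+1}\ln2/\phi(\lambda_i)$. Hence the numbers
$$\beta_i=\min\{1,2^i/\phi(\lambda_i)\}$$
have a divergent sum. The sum still diverges over $I=\{i\ge1:\beta_i\ge2^{-i}\}$. For $i\in I$ put
$$v_i=\Bigl(1+\sum_{l\in I,\ l<i}\beta_l\Bigr)^{1/2}.$$
Then $1\le v_i\le i$ and $v_i\to\infty$. Also $\sum_{i\in I}\beta_i/v_i^2=\infty$, because $\beta_i/v_i^2\ge\log(1+\beta_i/v_i^2)$ and these logarithms telescope.

Apply Lemma 2 with $n=1$, with the levels indexed by $I$, and with
$$m_i=\lceil2^i/v_i\rceil,\qquad R_i=4\lceil v_i2^i/\beta_i\rceil,\qquad k_i=R_i4^{m_i}.$$
These numbers satisfy
$$4m_i\le R_i\le8i\,4^i,\qquad R_i\ge4v_i\phi(\lambda_i),\qquad \frac{m_i}{R_i}\ge\frac{\beta_i}{8v_i^2}.$$
In particular $\log k_i=o(2^i)$. Thus the logarithms of $1/r_i$ and $K_{i+1}$ are $o(2^i)$, and (1) shows that $f$ is $C^\infty$.

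For large $i\in I$ we have $a_i/R_i\ge\lambda_i$, and hence
$$\omega(a_i/R_i)\le\frac{a_i}{R_i}\,\phi(\lambda_i)\le\frac{a_i}{4v_i}.$$
In case (b) of Lemma 2, it follows that $G_{\bar y}(t,a_i/R_i)\ge v_i\,\omega(a_i/R_i)$ on $B_i$. The sets $B_i$ are independent and their measures have a divergent sum. By the second Borel–Cantelli lemma, almost every $t$ belongs to infinitely many of them. $\square$

Taking $\omega(\lambda)=\lambda$ gives a smooth problem on the unit square in which every decision has unbounded tradeoffs in almost every scenario. In particular, this problem has no properly efficient solution.

The dimension assumption in Theorem 3 cannot be omitted. Given any modulus, apply Lemma 2 with $a_i=2^{-i}$ and $R_i=4m_i$, where $m_i$ is so large that $\omega(a_i/R_i)\le a_i/i$. The last paragraph of the proof then yields a continuous problem on the unit square in which every outcome fails to be $\omega$-proper almost everywhere.

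## 5. Conclusion

The results have three implications for optimization over a continuum of scenarios.

1. Unbounded tradeoffs are not only a defect of particular scalarizations. Even in a compact smooth problem, they can affect every decision in almost every scenario.

2. Their growth can be controlled when the outcome set has finite box dimension. An arbitrarily small sacrifice in expected value secures, almost everywhere, any prescribed modulus with $\int_0^1d\lambda/\omega(\lambda)<\infty$. No other modulus can be guaranteed.

3. The exceptional null set matters. For Lipschitz problems, protection in every scenario requires the dimension-dependent modulus $\lambda^{1/(n+1)}$, whereas the almost-everywhere criterion is the same in all dimensions.

The proof of Theorem 3 uses infinitely many global maximizations and does not provide an efficient algorithm. Computing such decisions for structured stochastic programs is a natural next question.

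## References

[1] Acciaio, B., M. Beiglböck, F. Penkner, W. Schachermayer, J. Temme. 2013. A trajectorial interpretation of Doob's martingale inequalities. *Annals of Applied Probability* **23**(4) 1494–1505.

[2] Arrow, K. J., E. W. Barankin, D. Blackwell. 1953. Admissible points of convex sets. *Contributions to the Theory of Games, vol. 2*. Princeton University Press, 87–91.

[3] Bednarczuk, E. 2007. Stability analysis for parametric vector optimization problems. *Dissertationes Mathematicae* **442**.

[4] Beiglböck, M., P. Siorpaes. 2015. Pathwise versions of the Burkholder–Davis–Gundy inequality. *Bernoulli* **21**(1) 360–373.

[5] Blumer, A., A. Ehrenfeucht, D. Haussler, M. K. Warmuth. 1987. Occam's razor. *Information Processing Letters* **24**(6) 377–380.

[6] Borwein, J. M., D. Preiss. 1987. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Transactions of the American Mathematical Society* **303**(2) 517–527.

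[7] Borwein, J. M., D. Zhuang. 1993. Super efficiency in vector optimization. *Transactions of the American Mathematical Society* **338**(1) 105–122.

[8] Boucheron, S., G. Lugosi, P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

[9] Daniilidis, A., C. A. De Bernardi, E. Miglierina. 2024. ABB theorems: results and limitations in infinite dimensions. arXiv:2407.10509.

[10] Engau, A. 2015. Definition and characterization of Geoffrion proper efficiency for real vector optimization with infinitely many criteria. *Journal of Optimization Theory and Applications* **165**(2) 439–457.

[11] Engau, A. 2017. Proper efficiency and tradeoffs in multiple criteria and stochastic optimization. *Mathematics of Operations Research* **42**(1) 119–134.

[12] Geoffrion, A. M. 1968. Proper efficiency and the theory of vector maximization. *Journal of Mathematical Analysis and Applications* **22** 618–630.

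[13] Luedtke, J., S. Ahmed. 2008. A sample approximation approach for optimization with probabilistic constraints. *SIAM Journal on Optimization* **19**(2) 674–699.

[14] Pourkarimi, L., M. Karimi. 2018. Quasi-proper efficiency: a quantitative enhanced efficiency. *Turkish Journal of Mathematics* **42**(3) 1156–1165.

[15] Shukla, P. K., J. Dutta, K. Deb, P. Kesarwani. 2016. On a practical notion of Geoffrion proper optimality in multicriteria optimization. Preprint, Optimization Online.

[16] Winkler, K. 2004. Geoffrion proper efficiency in an infinite dimensional space. *Optimization* **53**(4) 355–368.
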